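# Counting the Clusterings Between Max-Sum and Single-Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising all similarities to a power $p$ deforms Max-Sum into Single-Linkage, and the Gomory-Hu tree into the Maximum Spanning Tree. We ask how many clusterings of one set of $n$ points appear along the way. For two clusters the worst case is quadratic up to logarithms: we construct an input with $\lfloor n/4\rfloor^2$ optimal clusterings, and prove that no input has more than $O(n^2\log^5 n)$. For $k$ clusters obtained by cutting the tree without ties, there can be $2^{\Omega(k)}$ when $n\ge 3k$, and there are never more than $4^k n^{O(1)}$. For the exact objective with $k$ fixed, the worst case lies between $\Omega(n^{k-1})$ and $O(n^{k+1}\log^2 n)$.

## 1 Introduction

A clustering method is handed numbers that express similarity, and the scale on which those numbers were recorded is often a matter of convention. Squaring every similarity, for instance, amounts to changing the bandwidth of a Gaussian kernel. In this paper we measure how many different answers this one choice can produce.

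Bosagh Zadeh and Carlsson (2012) present Max-Sum and Single-Linkage as two members of the Q-Clustering family that obey the same axioms and differ in the tree they consult. The two are joined by a path. Replace the similarity function $s$ by $s^p$. At $p=1$ we have Max-Sum and the Minimum Cut Tree. When the similarities are distinct and $p$ is large, the same constructions give Single-Linkage and the Maximum Spanning Tree. One might hope to extend their taxonomy along this path with a short list of intermediate trees and clusterings for each input. We determine how far that is possible in three settings.

The first setting is that of two clusters, where Queyranne's algorithm is exact. A single graph can already have $\binom n2$ minimum cuts. We show that the entire path contains only $O(n^2\log^5 n)$, and that quadratically many can occur without any ties.

The second setting is that of cutting the $k-1$ lightest edges of the tree. Here the list can be long. The path may pass through exponentially many trees, and the number of tie-free $k$-clusterings is polynomial in the worst case exactly when $k=O(\log n)$, provided $n\ge 3k$.

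The third setting is the exact Max-Sum objective with a fixed number $k$ of clusters. Here the exponent of $n$ grows with $k$, and we locate it to within one of $k$.

For $k>2$, cutting the tree and optimizing the objective are different procedures, and we keep them apart throughout. None of our proofs uses a uniqueness theorem.

### 1.1 Previous Work

Q-Clustering was introduced by Narasimhan et al. (2006), building on Queyranne (1998). The axioms come from Kleinberg (2003), in the form for fixed $k$ given by Bosagh Zadeh and Ben-David (2009).

The closest results we know concern weights that are *linear* in a parameter. Carstensen (1983) showed that there can be exponentially many minimum cuts between two given nodes. The counter inside our Theorem 3 is a construction of her kind. We additionally have to drive it by an exponent and make its state visible in the clusters. For global minimum cuts, Aissi et al. (2015) gave strongly polynomial bounds, which Karger (2016) improved to $O(n^3)$ for one parameter. Those bounds concern a fixed number of weight functions, whereas the powers of $s$ can span a space of dimension $\binom n2$.

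Power means also interpolate between agglomerative methods (Fernández and Gómez, 2019). Balcan et al. (2017) showed that such a family can change its output exponentially often. Their algorithms merge greedily and do not compute minimum cuts.

### 1.2 Formal Preliminaries

A similarity function $s$ assigns a positive number to each edge of the complete graph on a set $S$ of $n$ points. For $p>0$ put $w_p(e)=s(e)^p$. We think of $p$ as time. A cut is a partition into two nonempty sets, and we name it by either side. The value $w_p(X)$ of a cut, or $w_p(\Gamma)$ of a partition, is the total weight of its crossing edges. We write $\lambda(p)$ for the least value of a cut.

#### 1.2.1 Minimum Cut Tree

The *connectivity* of two points is the least value of a cut separating them. A Minimum Cut Tree is a tree on $S$ in which deleting any edge gives a minimum cut between its ends, whose value is the weight of that edge. Such a tree exists, and the connectivity of two points is the least weight on the path between them (Gomory and Hu, 1961).

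A $k$-partition is a *tree $k$-clustering* if every pair it keeps together has strictly larger connectivity than every pair it separates. This is the result of deleting the $k-1$ lightest tree edges when no tie has to be broken. Let $\mathcal T_k(s)$ be the set of partitions that are tree $k$-clusterings of $w_p$ for some $p>0$.

#### 1.2.2 Submodular Functions

For nonnegative weights $w$, cut values satisfy
$$w(X\cap Y)+w(X\cup Y)\le w(X)+w(Y),\tag{1}$$
$$w(X\setminus Y)+w(Y\setminus X)=w(X)+w(Y)-2\,w\big(X\cap Y,\;S\setminus(X\cup Y)\big),\tag{2}$$
where $w(A,B)$ is the weight between $A$ and $B$. We use two published counting results.

- There are $O(n^6)$ cuts of value at most three times a positive minimum (Karger and Stein, 1996).
- For $1\le\alpha\le2$, there are $O_k(n^{\alpha k})$ $k$-partitions of value at most $\alpha$ times a positive minimum (Gupta et al., 2022).

#### 1.2.3 Max-Sum

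Maximizing the weight inside the clusters is the same as minimizing $w_p(\Gamma)$. Let $\mathcal M_k(s)$ be the set of $k$-partitions that minimize $w_p$ for some $p>0$, ties included. A tree 2-clustering is the same thing as a unique minimum cut.

#### 1.2.4 Maximum Spanning Tree and Single-Linkage

Fix a Maximum Spanning Tree (MST) of $s$. The MST path joining the ends of an edge consists of edges at least as heavy. So among the heaviest edges crossing any partition there is an MST edge.

Suppose the similarities are distinct and $p$ is large. Two partitions are then compared by the heaviest edge crossing exactly one of them. Take the cut obtained by deleting an MST edge $e$, and any other cut crossed by $e$. Their edge sets differ by a cut, whose heaviest edge is an MST edge other than $e$, so the first cut is cheaper. Thus the MST is a Minimum Cut Tree, and cutting it gives Single-Linkage. Single-Linkage also minimizes $w_p$, because any other $k$-partition cuts one of the heavier MST edges.

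## 2 Counting Results

### 2.1 Axioms

Fix $p$, and minimize $w_p$ over $k$-partitions, breaking ties by a fixed order. Scaling $s$ scales every value equally, and any partition wins if its crossing edges are light enough. Raising similarities inside the winning clusters and lowering those between them cannot reduce the winner's lead over a rival. So Scale-Invariance, $k$-Richness and Consistency hold for every $p$, and these axioms do not select an exponent.

### 2.2 Examples

A similarity cannot be given a value and a rate of change independently. Our first lemma gets around this by using several edges at once.

A *template* is a set of nodes in which each pair is of one of three kinds: *heavy*; *main*, with a polynomial $\varphi(\theta)$ of degree at most two; or *light*, with a constant $c\ge0$. Unmentioned pairs are light with $c=0$.

**Lemma 1.** *Fix a template with $N$ nodes, a finite set $\Theta\subset\mathbb R$, and $n\ge2N$. Divide $n$ points among the nodes, at least two to each. For small $\gamma>0$ there is a similarity function such that, for each $\theta\in\Theta$ and $p=2+\gamma\theta$, a multiple of $w_p$ has the following form as $\gamma\to0$.*

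- *Each edge inside a node has weight $G$.*
- *The total weight of a heavy, main or light pair is $H+o(1)$, $M+\varphi(\theta)+o(1)$ or $c+o(1)$, respectively.*

*Here $G,H,M$ depend only on $\gamma$ and $\theta$, and $M$, $H/M$, $G/H$ tend to infinity.*

**Proof.** Let $\varepsilon=\gamma^5$. The multiple is $w_p/\varepsilon$. Give edges inside nodes similarity $\varepsilon^{-2}$, and give one edge of each heavy pair similarity $\varepsilon^{-1}$. Give one edge of each light pair with $c>0$ similarity $\sqrt{c\varepsilon}$. It contributes $c\,(c\varepsilon)^{\gamma\theta/2}\to c$.

For a main pair, define $c_0,c_1,c_2=O(\gamma^{-2})$ by the polynomial identity
$$\sum_{j=0}^2 c_jy^j=\tfrac12\,\varphi\Big(\frac{y\,\mathrm e^{-2}-1}{\gamma}\Big),$$
and give three of its edges the similarities $\mathrm e^j(1+\varepsilon c_j)$. They contribute
$$\varepsilon^{-1}\sum_{j=0}^2\mathrm e^{jp}+\frac p2\,\varphi\Big(\frac{\mathrm e^{\gamma\theta}-1}{\gamma}\Big)+O(\varepsilon\gamma^{-4}).$$
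The first term is $M$, and the rest tends to $\varphi(\theta)$. Every remaining edge gets similarity $\varepsilon$ and contributes $o(1)$. ∎

For small $\gamma$, then, an optimal cut or partition splits no node when it can avoid doing so. It minimizes first the number of heavy pairs cut, and then the number of main pairs cut. Finally it minimizes its *residual cost*, the sum of $\varphi(\theta)$ and $c$ over the pairs cut.

**Theorem 2.** *For $n\ge8$ there is a similarity function on $n$ points for which $\lfloor n/4\rfloor^2$ different cuts are each the unique minimum cut at some $p>1$.*

**Proof.** Let $N=\lfloor n/4\rfloor-1$. Form a cycle from two paths $x_0,\dots,x_{N+1}$ and $y_0,\dots,y_{N+1}$ with $x_0=y_0$ and $x_{N+1}=y_{N+1}$. For $0\le i,j\le N$, make $a_i=x_ix_{i+1}$ and $b_j=y_jy_{j+1}$ main, with
$$\varphi_{a_i}=A(i-\theta)^2-Ni,\qquad \varphi_{b_j}=\frac A4-Nj+\frac{j^2}{4N}+2\theta j.$$
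Make $x_iy_j$ light with $c=1$ for $1\le i,j\le N$. Here $A$ is large compared with $N^2$. Fix $0\le i_0,j_0\le N$, and take $\theta=i_0-j_0/(4N)$.

1. A minimum cut crosses exactly two main pairs.
2. The coefficient of $A$ is at most $1/16$ for $a_{i_0}$, equals $1/4$ for every $b_j$, and is at least $9/16$ for every other $a_i$. So the cut crosses $a_{i_0}$ and some $b_j$.
3. This cut crosses $i_0(N-j)+j(N-i_0)$ light pairs with $c=1$. Its residual cost is $(j-j_0)^2/(4N)$ plus a term independent of $j$. So $j=j_0$.

Lemma 1, applied to these $(N+1)^2$ values of $\theta$, finishes the proof. ∎

**Theorem 3.** *For $k\ge9$ and $n\ge3k$ there is a similarity function on $n$ points with $|\mathcal T_k(s)|=\Omega(2^{2k/5}/\sqrt k)$. Moreover, for $n\ge8$ there is one for which any choice of a Minimum Cut Tree at each $p>1$ uses at least $2^{\lfloor(n-2)/6\rfloor}/n$ different trees.*

**Proof.** Take a path $u_0,\dots,u_r$ of heavy pairs, and further nodes $x_i,y_i$ for $1\le i\le r$.

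- The pairs $x_iu_0$ and $y_iu_r$ are main with polynomial $4^i\theta$.
- The pairs $x_iu_r$ and $y_iu_0$ are main with polynomial $-4^i\theta$.
- For $i\ne j$, the pair $x_iy_j$ is light with $c=2\cdot4^{i+j}$.

Finally add $\beta=1/(4r)$ to the residual cost of each pair $x_iu_{i-1}$ and $y_iu_i$. We call these additions *probes*. Fix $\sigma^*\in\{\pm1\}^r$, and take $\theta=\sum_i4^i\sigma_i^*$. We compute a minimum cut between $u_{j-1}$ and $u_j$.

1. The cut crosses only one heavy pair. So it separates $u_0$ from $u_r$, and crosses exactly $2r$ main pairs.

2. Put $\sigma_i=1$ if $x_i$ is on the side of $u_0$, and $\tau_i=1$ if $y_i$ is on the side of $u_r$. Otherwise use $-1$. Write $\sigma=\sum4^i\sigma_i$ and $\tau=\sum4^i\tau_i$. The pair $x_iy_l$ is cut exactly when $\sigma_i\tau_l=1$. Ignoring probes and an additive constant, the residual cost is $\sum_{i\neq l}4^{i+l}\sigma_i\tau_l-\theta\sigma-\theta\tau$. Up to another constant, this equals
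$$Q=(\sigma-\theta)(\tau-\theta)+2\sum_{i:\,\sigma_i\ne\tau_i}16^i.$$

3. If the two sign vectors agree, then $Q=(\sigma-\theta)^2$, which vanishes only at $\sigma^*$. Otherwise let $i$ be the largest index at which they differ. Then
$$Q\ \ge\ -\tfrac14(\sigma-\tau)^2+2\cdot16^i\ \ge\ \big(2-\tfrac{16}9\big)16^i>0.$$
Since $Q$ is an integer and the probes total $1/2$, the minimum cut is unique and has $\sigma_i=\tau_i=\sigma_i^*$ for all $i$.

4. Thus $x_i$ and $y_i$ are on opposite sides. For $i\ne j$ exactly one of their probes is cut. For $i=j$ neither is cut if $\sigma_j^*=1$, and both are cut otherwise. So the connectivity of $u_{j-1}$ and $u_j$ is $B-\beta\sigma_j^*+o(1)$, where $B=H+O(M)$ does not depend on $j$.

5. The connectivity of two path nodes is the least of these numbers between them. Each $x_i$ or $y_i$ has connectivity $O(M)$ to other nodes, and points in one node have connectivity at least $G$. So the classes of connectivity greater than $B$ are the $2r$ nodes $x_i,y_i$, together with the pieces of the path broken wherever $\sigma_j^*=1$.

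Apply Lemma 1 to all $2^r$ values of $\theta$, which needs $n\ge6r+2$. Sign vectors with $h$ positive entries give $\binom rh$ different tree $(2r+h+1)$-clusterings. For the first claim take $r=\lceil2(k-1)/5\rceil$ and $h=k-1-2r$. For $k\ge9$ we have $6r+2\le3k$ and $0\le h=r/2-O(1)$.

For the second claim take $r=\lfloor(n-2)/6\rfloor$. The unique minimum cut between $u_0$ and $u_1$ takes $2^r$ different forms, and one tree displays only $n-1$ cuts. ∎

The next example adapts the familiar encoding of cliques by $k$-cuts (Goldschmidt and Hochbaum, 1994).

**Theorem 4.** *For $k\ge2$ and $n\ge2k$ there is a similarity function on $n$ points for which $\binom{\lfloor n/2\rfloor-1}{k-1}$ different $k$-partitions are each uniquely optimal at some $p>1$.*

**Proof.** Take a root and nodes $1,\dots,N$, where $N=\lfloor n/2\rfloor-1$. Make $ij$ light with $c_{ij}=2^{2N+1}-2^{i+j+1}$. Join $i$ to the root by a main pair with polynomial $4^i-2^{i+1}\theta-\sum_{j\ne i}c_{ij}$.

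A $k$-partition of the nodes cuts at least $k-1$ main pairs. Equality holds exactly when it isolates each member of a set $R$ of $k-1$ non-root nodes. Its residual cost is then $(\sum_{i\in R}2^i-\theta)^2$ plus a term independent of $R$. Each $R$ is therefore the unique optimum for its own $\theta$, and Lemma 1 applies. ∎

Table 1 sets these examples beside the upper bounds that we prove next.

| Method | Example | Upper bound |
|---|---|---|
| Two clusters | $\lfloor n/4\rfloor^2$ | $O(n^2\log^5n)$ |
| Tree $k$-clustering, $n\ge3k$ | $\Omega(2^{2k/5}/\sqrt k)$ | $4^kn^{O(1)}$ |
| Exact Max-Sum, $k$ fixed | $\Omega(n^{k-1})$ | $O(n^{k+1}\log^2n)$ |

**Table 1:** The largest number of clusterings of one input as $p$ varies.

### 2.3 Optimality Theorems

We begin with general $k$, where a coarse argument suffices.

**Theorem 5.** *Every similarity function on $n$ points satisfies $|\mathcal M_k(s)|=O_k(n^{k+1}\log^2n)$ and $|\mathcal T_k(s)|\le4^kn^{O(1)}$.*

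**Proof.** We may assume $2\le k<n$. Consider any family of partitions, each with a chosen time. If $a$ is the largest similarity crossing $\Gamma$, its *normalized value* $w_p(\Gamma)/a^p$ lies in $[1,n^2]$ and does not increase with $p$. By Section 1.2.4, $a$ has at most $n-1$ possible values.

Sort the family by $a$, and by which of the geometric ranges $[\Lambda,\alpha\Lambda)$ contains the normalized value at the chosen time. There are $O(n\log n/\log\alpha)$ classes. At the latest time $q$ chosen in a class, every member has normalized value below $\alpha\Lambda$.

1. For $\mathcal M_k(s)$, choose times of optimality and $\alpha=1+1/\ln n$. At time $q$ the whole class is within a factor $\alpha$ of optimal, so it has $O_k(n^k)$ members. This gives the first bound.

2. Let $\mathcal C$ consist of the cuts $X$ such that, at some time admitting a tree $k$-clustering, the value of $X$ is at most the largest connectivity of a separated pair. Choose such times, and take $\alpha=2$. At time $q$, after normalizing, $S$ consists of $k$ clusters with internal connectivities at least $\Lambda$.

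3. Pick a representative of each cluster, and fix one of the $2^k$ ways to assign them sides. Merge the representatives on each side. If both sides are used, add an edge of weight $\Lambda$ between them. Now every cut has value at least $\Lambda$, since it either crosses the new edge or separates a point from its representative. The members of the class that agree with the assignment have value at most $3\Lambda$, so there are $O(n^6)$ of them. Hence $|\mathcal C|=O(2^kn^7\log n)$.

4. A tree $k$-clustering is the common refinement of an initial segment of $\mathcal C$, ordered by value. Given the ordering, these refinements are nested, so at most one has $k$ parts. The difference of two cut values is a linear combination of at most $n^2$ exponentials in $p$. By Rolle's theorem it vanishes identically or has fewer than $n^2$ zeros. So only $O(n^2|\mathcal C|^2)$ orderings occur, ties included. ∎

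For $k=2$ this gives roughly $n^3$. Removing a factor of $n$ takes three lemmas. The final count in the first is known (Nagamochi et al., 1997), but we need the local statement.

**Lemma 6.** *Suppose all cuts have value at least $\lambda>0$. Let $\mathcal X$ be a family of cuts of value less than $5\lambda/4$, each named by the side containing a point $t_0$. Let $t_0\in T\subseteq S$. For each $z\notin T$, at most $2|T|$ sets have the form $X\cap T=X'\cap T$ with $X,X'\in\mathcal X$ and $z\in X\setminus X'$. Consequently there are at most $|T|^2$ sets $X\cap T$, and $|\mathcal X|\le n^2$.*

**Proof.** Take two such sets $A,B$, witnessed by $X,X'$ and $Y,Y'$. Suppose they divide $T$ into four nonempty parts. Label each point by its memberships in $X,X',Y,Y'$. The labels $1111$, $1100$, $0011$, $0000$ occur in $T$, and $z$ has label $1010$.

Any two of these labels differ in at least two places. Comparing edge by edge, the five sets of points with these labels have total value at most $w(X)+w(X')+w(Y)+w(Y')<5\lambda$. This is impossible. So the complements $T\setminus A$ form a laminar family, which has at most $2|T|$ members. Adding points to $T$ one at a time gives the remaining claims. ∎

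The second lemma uses the random out-contractions of Ghaffari et al. (2020).

**Lemma 7.** *Suppose all cuts have value at least $\lambda>0$. Then $O(n+n^2K/\lambda)$ cuts have value at most $1.1\lambda$ and no edge heavier than $K$.*

**Proof.** Contract the edges heavier than $K$, and call the resulting sets of points nodes. At most $n$ cuts have a single node as a side. Let $X$ be any other cut in the count. Let each node independently pick an edge leaving it, with probability proportional to weight, and contract the picked edges.

Let $q_v$ be the probability that $v$ picks an edge crossing $X$. Moving $v$ across $X$ leaves a cut of value at least $\lambda$, so $q_v\le0.55$. Also $\sum_vq_v\le2w(X)/\lambda\le2.2$. Thus $X$ survives with probability $\prod_v(1-q_v)\ge0.45^4>1/25$.

Follow the picks from a given point until a node repeats. While the visited nodes contain at most $t$ points, the current node $v$ picks a visited node with probability at most $K|v|t/\lambda$. So the point's component has at most $t$ points with probability at most $Kt^2/\lambda$. The number $N$ of components is the sum, over points, of the reciprocal component size. Hence
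$$\mathbb E N\le n\sum_{t\ge1}\frac{\min(1,Kt^2/\lambda)}{t(t+1)}=O\big(n\sqrt{K/\lambda}\big).$$
With probability at least $1/50$, the cut $X$ survives and $N\le50\,\mathbb EN$. By Lemma 6, at most $N^2$ of our cuts survive together. Taking expectations gives the bound. ∎

We now set up the count for two clusters. Assume $n\ge100$, and scale $s$ so that the lightest MST edge has similarity $1$. Every cut then has an edge of weight at least $1$, and some cut has no heavier edge. So $1\le\lambda(p)<n^2$ for all $p$.

For each $X\in\mathcal M_2(s)$ choose a time $p(X)$ at which it is optimal. Let $J$ be a compact interval of positive times containing them all. The *type* of $X$ is the pair of powers of two $K\le\Lambda$ such that, at time $p(X)$, its heaviest edge has weight in $[K,2K)$ and its value lies in $[\Lambda,2\Lambda)$. There are $O(\log^2n)$ types. Fix one.

An edge is *falling* if $s(e)<1$. A falling edge is *exposed* from the first time in $J$ at which it crosses a cut of value at most $2\Lambda$. The *loss* in a time interval is the total decrease in weight of edges while they are exposed. We claim that
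$$\text{the loss in } J \text{ is at most } \min(2\Lambda n,\;n^2).\tag{3}$$
The second bound holds because falling edges weigh at most $1$. For the first, maintain the common refinement of the cuts that have so far had value at most $2\Lambda$. Edges become exposed only when this partition is refined. That happens fewer than $n$ times, and each time exposes weight at most $2\Lambda$.

The third lemma says that many optimal cuts through a common edge force a large loss.

**Lemma 8.** *Let $\mathcal X$ be a family of cuts of the fixed type, each named by one side, with times in an interval $I\subseteq J$. Suppose a set $F$ of edges has the following properties.*

- *Each edge of $F$ has one end in every member of $\mathcal X$ and the other end in none.*
- *The weight of $F$ is at least $K$ at each time $p(X)$, $X\in\mathcal X$.*
- *Every other edge crossing a member has weight at most $1+n^{-4}$ throughout $I$.*

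*Let $D$ be the set of points lying in some but not all members. Let $\ell$ be the loss in $I$ on edges meeting $D$. Then $|\mathcal X|=O\big((1+|D|+\ell/K)\log n\big)$.*

**Proof.** Let $g(p)$ be the weight of $F$. Let $h_p(X)$ be the sum of $\min(1,w_p(e))$ over the other edges crossing $X$, and put $\mu(p)=\min_{X\in\mathcal X}h_p(X)$. Both $h_p(X)$ and $\mu(p)$ are nonincreasing. With $\eta=n^{-2}$, throughout $I$ we have
$$g(p)+h_p(X)\le w_p(X)\le g(p)+h_p(X)+\eta.$$

1. At the time $p$ of a member $X$, it follows that $g(p)+\mu(p)\le\lambda(p)\le g(p)+\mu(p)+\eta$ and $h_p(X)\le\mu(p)+\eta$. So if $q\ge p(X)$ is also the time of a member, then
$$w_q(X)\le\lambda(q)+\mu(p(X))-\mu(q)+2\eta.\tag{4}$$

2. Suppose members $X,Y$ are incomparable under inclusion, and both have value at most $\lambda(q)+\xi$ at time $q$. Then (2) gives
$$g(q)\le\xi,\qquad w_q(X\setminus Y)\le\lambda(q)+2\xi.\tag{5}$$
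By (4) and (5), members whose numbers $\mu(p(X))$ lie in an interval of length $K/2$ form a chain. Any chain has at most $|D|+1$ members.

3. Let $p_0$ be the earliest time of a member, and put $\mu_0=\mu(p_0)<2\Lambda$. Call $\mu_0-\mu(p(X))$ the *depth* of $X$. The members of depth below $100K$ are covered by $200$ chains. Divide the others into $O(\log n)$ pieces, each with depths in a range $[\delta,1.01\delta)$ where $\delta\ge100K$. In one piece, the members comparable to all others form a chain. Let $\mathcal Y$ be the rest of the piece. It suffices to show $|\mathcal Y|\le4\ell/K$.

4. Suppose $\mathcal Y$ is nonempty. Let $q$ be its latest time, and put $\xi=\delta/50$. By (4), all its members have value at most $\lambda(q)+\xi$ at time $q$. By (5), $g(q)\le\xi$. By step 2, $\mathcal Y$ is covered by at most $\delta/K$ chains. So it contains a chain $X_1\subsetneq\dots\subsetneq X_\nu$ with $\nu\ge|\mathcal Y|K/\delta$. Put $X_0=\emptyset$.

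5. Each layer $X_j\setminus X_{j-1}$ contains a nonempty set $L_j\subseteq D$ with $w_q(L_j)\le\lambda(q)+3\xi$. To see this, take $Y\in\mathcal Y$ incomparable with $X_j$.

   If $(X_j\setminus Y)\setminus X_{j-1}$ is nonempty, let it be $L_j$. For $j=1$ use (5). For $j>1$ also apply (2) to $X_j\setminus Y$ and $X_{j-1}$. Their other difference is nonempty, as it contains the inner ends of $F$.

   Otherwise $X_j\setminus Y\subseteq X_{j-1}$, so $Y$ is also incomparable with $X_{j-1}$. Let $L_j=X_j\cap(Y\setminus X_{j-1})$, which is the whole layer. Use (5) for $Y\setminus X_{j-1}$, and then (1). The union in (1) is a proper subset of $S$, as it misses the outer ends of $F$.

6. We have $w_{p_0}(L_j)\ge\lambda(p_0)\ge\mu_0$, whereas
$$w_q(L_j)\le g(q)+\mu(q)+\eta+3\xi\le\mu_0-\delta/2.$$
At some time in between, $L_j$ has value $\mu_0<2\Lambda$. From then on its falling edges are exposed. No other edge decreases, so they lose at least $\delta/2$ by time $q$.

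The sets $L_j$ are disjoint, so an edge crosses at most two of them. Therefore $\ell\ge\nu\delta/4\ge|\mathcal Y|K/4$. ∎

**Theorem 9.** *Every similarity function on $n$ points satisfies $|\mathcal M_2(s)|=O(n^2\log^5n)$.*

**Proof.** We show that the fixed type has $O(n^2\log^3n)$ cuts. By (3), we can divide $J$ into $E\le1+\min(2\Lambda/K,n)$ intervals, called *epochs*, each with loss at most $Kn$. Note that
$$E\,(n+n^2K/\Lambda)=O(n^2).\tag{6}$$
Call an edge *awake* when its weight exceeds $1+n^{-4}$. An awake edge stays awake. For each cut $X$ choose a heaviest crossing edge $e(X)$ in the MST.

1. *Cuts for which $e(X)$ is not awake at the end of the epoch of $p(X)$.* The value of such a cut rises by at most $n^{-2}$ during the rest of the epoch. Sort the cuts of one epoch by $\lambda(p(X))$ into $20$ ranges of length $\Lambda/20$. At the latest time $q$ in a range, all its cuts have value at most $1.1\lambda(q)$ and no edge heavier than $2K$. By Lemma 7 and (6), there are $O(n^2)$ such cuts in all.

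2. *Cuts for which $e(X)$ wakes after $p(X)$ but within the same epoch.* Group these by $e=e(X)$. For each $e$, apply Lemma 8 with $F=\{e\}$, taking for $I$ the part of the epoch before $e$ wakes. Since $\ell\le Kn$, each of the fewer than $n$ groups has $O(n\log n)$ cuts.

3. For every remaining cut, $e(X)$ is awake at time $p(X)$. Divide time into *blocks* $[\rho^j,\rho^{j+1})$, where $j\in\mathbb Z$ and $\rho=1+1/(40\ln n)$. Let $b$ be the start of the block containing $p=p(X)$. For a vector $v$ with at most $n^2$ entries, $\|v\|_p\le\|v\|_b\le n^{2(1/b-1/p)}\|v\|_p$. Applied to the similarities crossing each cut, this gives
$$w_b(X)\le n^{2(\rho-1)}\lambda(b)<1.1\lambda(b),\qquad \Lambda\le\lambda(b)^{p/b}<1.1\lambda(b).$$
At time $b$ no edge of $X$ is heavier than $2K$. At most $E$ blocks meet more than one epoch. By Lemma 7 and (6), those blocks contribute $O(n^2)$ cuts.

4. Consider any other block containing the time of a remaining cut. Call an edge *moving* if its weight lies in $(1+n^{-4},n^2]$ at some time in the block. Every other edge either stays at most $1+n^{-4}$, or stays above $n^2$ and crosses no optimal cut in the block. Call the latter edges *huge*. Let $T$ be the set of ends of moving MST edges. It is nonempty because each $e(X)$ is moving. Name cuts by the side containing a fixed $t_0\in T$, and group them by $X\cap T$.

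5. Suppose a moving edge crosses one member of a group. Its MST path consists of moving and huge edges, and at least one of them is moving. So each of its ends is in $T$ or is joined to $T$ by huge edges. Each end therefore has the same side for the whole group. Thus Lemma 8 applies to the group, with $F$ the moving edges that cross it.

6. Apply Lemma 6 at time $b$. There are at most $|T|^2$ groups, and each point belongs to the set $D$ of at most $2|T|$ groups. So the loss on an edge is counted by at most $4|T|$ groups. The loss in the block is at most $Kn$. Summing Lemma 8 over the groups, the block contributes $O(|T|\,n\log n)$ cuts.

7. An edge is moving only in blocks meeting the range $n^{-4}/2<p\ln s(e)\le2\ln n$. There are $O(\log^2n)$ such blocks. Hence the sizes $|T|$ sum to $O(n\log^2n)$ over all blocks, and step 6 contributes $O(n^2\log^3n)$ cuts in all.

Summing over the $O(\log^2n)$ types completes the proof. ∎

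## 3 Conclusions & Future directions

We have counted the clusterings that one input can produce between Max-Sum and Single-Linkage. With two clusters, freedom to choose the exponent adds at most a polylogarithmic factor to what ties can produce at a single exponent. The reason is that optimal cuts sharing an edge must be nested unless weight has been lost in between, and there is little weight to lose.

With many clusters this economy disappears. Although each end of the path is described by one tree, Theorem 3 shows that a description of the whole path may need exponentially many. The number of tree $k$-clusterings is exponential in $k$ with a fixed power of $n$, while for the exact objective the power of $n$ grows with $k$.

Several gaps remain. We do not know whether the logarithms in Theorem 9 are needed, nor the exact base for tree clusterings, nor the exact exponent for Max-Sum when $k\ge3$. Our examples use similarities of very different sizes and closely spaced exponents. It would be useful to know how much of their behavior survives on geometric or noisy data.
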